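# Fixed-Accuracy Global Solutions of Normalized Factorable Programs on a Ball in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex programs on the Euclidean unit ball of $R^n$ that are given by a formula of fixed size. The formula may use matrices of spectral norm at most one, vectors of norm at most one, bounded equicontinuous entrywise multipliers, inner products, continuous scalar functions, and nested minima and maxima over the ball. Such a program may have $n$ nonconvex constraints. For each fixed formula and each fixed $\epsilon>0$, we show that a randomized real-number algorithm finds an $\epsilon$-feasible, globally $\epsilon$-optimal point of a feasible program with $O(\log^2 n)$ matrix–vector products and $O(n\log^2 n)$ other operations. The implied constants come from a compactness argument and are not explicit. When the constraints are upper bounds on the entries of a vector formula, the $r$-th power nonlinear Lagrangian with a fixed penalty parameter can be minimized to fixed accuracy at the same cost if $r>2$. For $1\le r\le 2$ this is NP-hard.

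**Key words:** Global optimization, Almost approximate solution, Nonlinear Lagrangian, Factorable program, Computational complexity

## 1. Introduction

A constrained nonconvex program can be replaced by unconstrained ones if approximate solutions are acceptable. Huang and Yang [14] made this precise for Loridan's almost $\epsilon$-solutions [17], which violate each constraint by at most $\epsilon$ and exceed the optimal value by at most $\epsilon$. They obtained such points from approximate minimizers of a nonlinear Lagrangian. Under an additional condition on the constraints, they also obtained them from approximate roots of the function
$$\phi(\theta)=\inf_x\max\{f(x)-\theta,\,g_1(x),\dots,g_m(x)\}.$$
Both routes require the global minimization of a nonconvex function, and its cost was left open. Since the expense of exact solutions was one of their motives, it is natural to ask when almost $\epsilon$-solutions are cheap, and whether the choice of Lagrangian matters. Some structure is necessary: for smooth black-box functions the cost is exponential in the dimension, even at a small fixed accuracy [18].

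The best-known positive results concern quadratic functions. With a fixed number of quadratic constraints, one of them strictly convex, almost $\epsilon$-solutions can be computed in polynomial time (Bienstock [5], building on [2,11]). Nearly linear time is known for the trust region problem [13] and, under a regularity condition, for one general quadratic constraint [15]. Beyond quadratics, there are additive approximation schemes for certain operator norms [6], and quasi-polynomial schemes for classes of polynomial problems [4,9].

We prove a nearly linear bound for all *factorable* programs of fixed size with normalized data, in the sense of Section 2. One member of this class is
$$\min_{\|x\|\le1}\ \langle A_0x,x\rangle+\sum_{i=1}^n\psi_i\big((A_1x)_i\big)\quad\text{s.t.}\quad \kappa_j\big((A_2\tanh(A_3x))_j\big)\le0,\quad j=1,\dots,n.$$
Here the matrices have spectral norm at most one and the $\kappa_j$ are arbitrary 1-Lipschitz functions. The $\psi_i$ satisfy $\psi_i(0)=\psi_i'(0)=0$ and have uniformly bounded second derivatives with a common modulus of continuity. The class also allows any fixed number of nested minimizations and maximizations. Neither convexity nor a constraint qualification is assumed. We know of no earlier polynomial-time guarantee for this class.

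The result concerns only the dependence on $n$. The formula and the accuracy are fixed, and we do not bound the dependence on either. For the $r$-th power Lagrangian used in [14], we also show that $r=2$ is the exact boundary between nearly linear time and NP-hardness.

The main step is to find a subspace of bounded dimension on which the functions of the program take nearly all of their joint values. The proof borrows several ideas.

- The splitting of a vector into localized pieces and a spread-out remainder is that of concentration-compactness [16].
- The localized pieces are treated by counting neighborhood types, as in Seese's algorithm for first-order properties of graphs of bounded degree [19].
- The remainder is treated by a variant of Glimm's lemma [10], which underlies Voiculescu's theorem [21] and the model theory of Hilbert space representations [1].
- The subspace is computed by randomized subspace iteration [12] and sketching [7,8].

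We prove the versions that we need.

Section 2 defines the class of programs. Section 3 proves the subspace theorem. Section 4 derives the algorithms and the threshold for the exponent, and Section 5 contains concluding comments.

## 2. Preliminaries

This section fixes the notation and the class of functions. We write $B$ for the Euclidean unit ball of $R^n$, $e_i$ for the coordinate vectors, and $u(i)=\langle u,e_i\rangle$. Matrices carry the spectral norm. For a symmetric matrix $P$, $\lambda_k(P)$ is its $k$-th largest eigenvalue and $P|W$ is its compression to a subspace $W$. The program is
$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\in B,\quad g_j(x)\le0,\ j=1,\dots,m.$$
Its feasible set is $X_0$ and its optimal value is $M_P$. We put $g=\max_jg_j$ and $\phi(\theta)=\min_{x\in B}\max\{f(x)-\theta,g(x)\}$.

**DEFINITION 2.1** [17,14]. *A point $x^*\in B$ is an almost $\epsilon$-solution of (P) if $g(x^*)\le\epsilon$ and $f(x^*)\le M_P+\epsilon$. It is an almost regular $\epsilon$-solution if, in addition,*
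$$f(x^*)\le f(x)+\epsilon\|x-x^*\|,\quad\forall x\in X_0.\tag{2.1}$$

Fix finitely many matrix symbols $A$, vector symbols $b$ and multiplier symbols $\kappa$. Each multiplier symbol has a fixed number $\ell$ of arguments. Fix also a nondecreasing function $\omega$ with $\omega(\delta)\to0$ as $\delta\downarrow0$.

**DEFINITION 2.2** *Vector expressions $u,v$ and scalar expressions $s,s_1,s_2,\dots$ are formed by finitely many uses of the following rules.*

*(i) Variables and vector symbols are vector expressions.*

*(ii) $u+v$, $Au$, $A^Tu$ and $su$ are vector expressions.*

*(iii) If $\xi=(\xi_1,\dots,\xi_\ell)$ is a list of vector or scalar expressions, then $\kappa[\xi]v$ is a vector expression.*

*(iv) $\langle u,v\rangle$, real constants, and $h(s_1,\dots,s_k)$ for a fixed continuous $h:R^k\to R$ are scalar expressions.*

*(v) If $y$ is a variable, then $\min_{y\in B}s$ and $\max_{y\in B}s$ are scalar expressions.*

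**DEFINITION 2.3** *An instance of dimension $n$ assigns to each $A$ an $n\times n$ matrix with $\|A\|\le1$, to each $b$ a data vector in $B$, and to each $\kappa$ functions $\kappa_1,\dots,\kappa_n:R^\ell\to[-1,1]$ with*
$$|\kappa_i(\zeta)-\kappa_i(\zeta')|\le\omega(\|\zeta-\zeta'\|_\infty).$$
*Variables range over $B$. Rule (iii) is interpreted by*
$$(\kappa[\xi]v)(i)=\kappa_i(\xi(i))\,v(i),\qquad \xi(i)=(\xi_1(i),\dots,\xi_\ell(i)),$$
*where $\xi_k(i)$ means $\xi_k$ if $\xi_k$ is a scalar.*

Thus an expression does not depend on $n$, while an instance is the input of an algorithm. We call (P) *factorable* if $f$ and $g$ are given by scalar expressions with the single free variable $x$.

**REMARK 2.1** 1. Any fixed bound may replace 1, by rescaling. Rectangular matrices are handled by padding with zeros.

2. The number of constraints need not be bounded. If $g_j=\kappa_j(\xi(j))$ for $j=1,\dots,n$, then
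$$g=\max_{y\in B}\langle y,\kappa[\xi]y+y\rangle-1$$
is an expression. Arbitrary 1-Lipschitz $\kappa_j$ can be used, since truncating them to $[-1,1]$ does not change the almost $\epsilon$-solutions for $\epsilon<1$. This covers entrywise equations, disjunctions and complementarity conditions.

3. For $\psi_i$ as in the introduction, $\sum_i\psi_i(u(i))=\langle u,\kappa[u]u\rangle$ with $\kappa_i(s)=\int_0^1(1-\tau)\psi_i''(\tau s)\,d\tau$.

4. Consider a network $z^0=\bar x+x$, $z^l=\sigma(A_lz^{l-1}+c_l)$ of fixed depth, with $\|A_l\|\le1$ and with $\sigma'$ bounded and uniformly continuous. The increments $u^l=z^l(x)-z^l(0)$ satisfy
$$u^l=\kappa^l[A_lu^{l-1}]A_lu^{l-1},\qquad \kappa^l_i(s)=\int_0^1\sigma'(\beta^l(i)+\tau s)\,d\tau,$$
where $\beta^l=A_lz^{l-1}(0)+c_l$. They are therefore expressions, whatever the widths, the biases and the center $\bar x$.

5. Rule (v) gives semi-infinite constraints $\max_{y\in B}s(x,y)\le0$. It also gives the value-function constraints of bilevel programs with a nonconvex lower level on the ball.

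**PROPOSITION 2.1** *The operations in (ii)–(iv) are bounded and uniformly continuous on bounded sets of arguments, uniformly over all instances. Every expression has a bound, and a modulus of continuity in its free variables, that hold for all instances.*

*Proof.* The first assertion is clear for (ii) and (iv). For (iii), we have $\|\kappa[\xi]v\|\le\|v\|$. Since no coordinate of a vector exceeds its norm,
$$\|\kappa[\xi]v-\kappa[\xi']v'\|\le\|v-v'\|+\omega\big(\max_k\|\xi_k-\xi'_k\|\big)\|v'\|.$$
Minimization and maximization preserve bounds and moduli of continuity. The second assertion follows by induction. □

## 3. Approximate Optimal Solutions and Subspaces of Bounded Dimension

In this section we describe subspaces on which expressions take nearly all of their values. They are defined from the instance alone.

Put $D_\kappa(\zeta)=\operatorname{diag}(\kappa_1(\zeta),\dots,\kappa_n(\zeta))$. The *letters* are the matrices $A$, $A^T$, and $D_\kappa(\zeta)$ with $\zeta$ rational. A *word* is a finite product of letters, the empty product being the identity. We regard words as formal objects, so the same word makes sense in every instance. There are countably many words. Each has norm at most one, and its transpose is again a word.

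Enumerate the diagonal letters once and for all, and let $t$ be a positive integer.

- A *$t$-letter* is some $A$, some $A^T$, or one of the first $t$ diagonal letters.
- A *$t$-word* is a product of at most $t$ such letters.
- A *$t$-polynomial* is a sum $\sum_wc_w(w+w^T)$ over the $t$-words, with integers $|c_w|\le t$.

The numbers of these objects are finite and independent of $n$.

Write $w(j,k)=\langle we_k,e_j\rangle$. Join two indices $j,k$ if $|w(j,k)|\ge1/t$ for some $t$-word $w$. Let $N_t(i)$ be the set of indices at distance at most $t$ from $i$ in this graph.

**DEFINITION 3.1** *Indices $i,i'$ are $t$-similar if there are sets $S\supseteq N_t(i)$ and $S'\supseteq N_t(i')$ and a bijection $\pi:S\to S'$ such that $\pi(i)=i'$ and*
$$|w(j,k)-w(\pi(j),\pi(k))|\le1/t$$
*for all $j,k\in S$ and all $t$-words $w$.*

**DEFINITION 3.2** *A subspace $W\subseteq R^n$ is a $t$-core if there are subspaces $W^0\subseteq W^1\subseteq\dots\subseteq W^t=W$ with the following properties.*

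*(C1) $W^0$ contains the data vectors.*

*(C2) $\dim W^0\ge\min\{t,n\}$, and $\lambda_k(P|W^0)\ge\lambda_k(P)-1/t$ for all $t$-polynomials $P$ and all $k\le\min\{t,n\}$.*

*(C3) If $e_i\notin W^0$, then $i$ is $t$-similar to $t$ distinct indices $i'$ with $e_{i'}\in W^0$.*

*(C4) For $l<t$, the space $W^{l+1}$ contains the image of $W^l$ under every $t$-letter. It also contains every $e_i$ whose projection onto $W^l$ has norm at least $1/t$.*

Section 4 constructs $t$-cores whose dimension is bounded independently of $n$.

**THEOREM 3.1** *Let $F_1,\dots,F_p$ be scalar expressions with one free variable, and let $\epsilon>0$. There is an integer $t$ such that, for every instance, every $t$-core $W$ and every $x\in B$, some $x'\in B\cap W$ satisfies*
$$|F_k(x')-F_k(x)|\le\epsilon,\quad k=1,\dots,p.\tag{3.1}$$

The proof occupies the rest of the section. Suppose that the theorem is false. For each $t$, choose an instance of dimension $n_t$, a $t$-core $W_t$ with chain $(W_t^l)$, and a point $x_t$ for which no $x'$ satisfies (3.1). We shall pass to a limit and find there an exact symmetry that moves this point into the core.

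Fix a free ultrafilter on the positive integers. "For most $t$" means for all $t$ in some member of the ultrafilter, and limits in $t$ are taken along it. Let $H$ be the ultraproduct of the spaces $R^{n_t}$. It is the Hilbert space of classes $u=[u_t]$ of bounded sequences, modulo those with $\lim\|u_t\|=0$, with $\langle u,v\rangle=\lim\langle u_t,v_t\rangle$.

Data vectors, words and the matrices $D_\kappa(\zeta)$ define vectors and operators on $H$. A subspace of $H$ is *invariant* if every letter maps it into itself. Its orthogonal complement is then invariant too. For subspaces $V_t$, let $[V_t]$ consist of the classes $[v_t]$ with $v_t\in V_t$. This space is closed, being the range of the projection induced by the projections onto the $V_t$.

Let $I$ be the set of index sequences $i=(i_t)$, $1\le i_t\le n_t$, two sequences being identified if they agree for most $t$. The vectors $e_i=[e_{i_t}]$, $i\in I$, are orthonormal, but they need not span $H$. We again write $u(i)=\langle u,e_i\rangle$. Then
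$$\sup_{i\in I}|u(i)|=\lim\|u_t\|_\infty.\tag{3.2}$$
The functions $\kappa_i=\lim\kappa_{i_t}$ have modulus $\omega$, and $D_\kappa(\zeta)e_i=\kappa_i(\zeta)e_i$.

By Proposition 2.1, every expression is defined on the unit ball of $H$ by evaluating it on representatives and passing to the limit. Rules (ii) and (iv) keep their usual meaning. Rule (v) becomes minimization or maximization over the unit ball of $H$. Indeed, every point of that ball has representatives of norm at most one, and any sequence of minimizers or maximizers defines a point of that ball.

A *symmetry* is a surjective linear isometry $U$ of $H$ that commutes with all letters, fixes the data vectors, and permutes the vectors $e_i$.

**PROPOSITION 3.1** *If $U$ is a symmetry and $F$ is a scalar expression with one free variable, then $F(Ux)=F(x)$ whenever $\|x\|\le1$.*

*Proof.* We first identify rule (iii) on $H$. Given a list $\xi$ of vectors and scalars, let $\xi^0\in R^\ell$ be obtained by replacing its vectors by 0. We claim that
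$$\kappa[\xi]v=D_\kappa(\xi^0)v+\sum_{i\in I}\big(\kappa_i(\xi(i))-\kappa_i(\xi^0)\big)v(i)e_i.\tag{3.3}$$

Let $\delta>0$, and let $J_t$ be the set of coordinates at which some vector in the list $\xi_t$ exceeds $\delta$ in absolute value. The size of $J_t$ is bounded in $t$. For most $t$ and all $j\notin J_t$,
$$|\kappa_j(\xi_t(j))-\kappa_j(\xi^0)|\le\omega(\delta).$$
Hence $\kappa[\xi]v-D_\kappa(\xi^0)v$ lies within $\omega(\delta)\|v\|$ of the span of finitely many $e_i$. As $\delta$ is arbitrary, it lies in the closed span of the $e_i$. By equicontinuity, its inner product with $e_i$ is the coefficient shown in (3.3). This proves the claim.

Now write $Ue_i=e_{\pi(i)}$. Since $D_\kappa(\zeta)$ is norm continuous in $\zeta$, $U$ commutes with $D_\kappa(\zeta)$ for all $\zeta$. It follows that $\kappa_{\pi(i)}=\kappa_i$. Also $(Uu)(\pi(i))=u(i)$ for every $u$. By (3.3), applying $U$ to $v$ and to the vectors in $\xi$ changes $\kappa[\xi]v$ into $U(\kappa[\xi]v)$.

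The other rules are plainly compatible with $U$; for (v), note that $U$ maps the unit ball onto itself. By induction, applying $U$ to all free variables applies $U$ to the value of each vector expression and leaves each scalar expression unchanged. □

Join $j,k\in I$ if $\langle we_k,e_j\rangle\ne0$ for some word $w$, and call the connected components of this graph *components*. By Bessel's inequality each index has countably many neighbors, so each component is countable.

For a component $C$, let $H_C$ be the closed span of the vectors $we_i$ with $i\in C$ and $w$ a word. These spaces are invariant and pairwise orthogonal. The orthogonal complement of their sum is the invariant space
$$H_0=\{z\in H:(wz)(i)=0\text{ for all words }w\text{ and all }i\in I\}.$$
Let $Y$ be the closure of $\bigcup_{l\ge0}[W_t^l]$, where $l$ does not depend on $t$. Then $Y\subseteq[W_t]$. By (C1) and (C4), $Y$ contains the data vectors and is invariant.

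**PROPOSITION 3.2** *For every component $C$, either $H_C\subseteq Y$ or $H_C\perp Y$.*

*Proof.* Suppose that $e_i$ is not orthogonal to $Y$. Then, for some $l$, the projections of $e_{i_t}$ onto $W_t^l$ have norms with a positive limit. By (C4), $e_i\in Y$.

If $e_i\in Y$ and $j$ is a neighbor of $i$, then $e_j$ is not orthogonal to some $we_i\in Y$, so $e_j\in Y$. Thus the vectors $e_i$, $i\in C$, lie either all in $Y$ or all in $Y^\perp$. Both spaces are invariant, and the result follows. □

Call a component $C'$ a *copy* of $C$ if some linear isometry of $H_C$ onto $H_{C'}$ commutes with the letters and maps $\{e_j:j\in C\}$ onto $\{e_j:j\in C'\}$.

**PROPOSITION 3.3** *If $H_C\perp Y$, then $C$ has uncountably many copies $C'$ with $H_{C'}\subseteq Y$.*

*Proof.* Take $i\in C$. Then $e_{i_t}\notin W_t^0$ for most $t$. By (C3), there is a set $R_t$ of $t$ indices that are $t$-similar to $i_t$ and whose coordinate vectors lie in $W_t^0$.

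Let $R\subseteq I$ consist of the sequences $i'$ with $i'_t\in R_t$ for most $t$. This set is uncountable. Indeed, given a countable list of its elements, we can choose $i'_t\in R_t$ different from the $t$-th terms of the first $t-1$ of them, and $i'$ is then not in the list.

Let $i'\in R$, and let $C'$ be its component. Since $e_{i'}\in Y$, Proposition 3.2 gives $H_{C'}\subseteq Y$. The bijections of Definition 3.1 induce a bijection $\pi:S\to S'$ between subsets of $I$ such that $\pi(i)=i'$ and
$$\langle we_k,e_j\rangle=\langle we_{\pi(k)},e_{\pi(j)}\rangle\quad\text{for all }j,k\in S\text{ and all words }w.\tag{3.4}$$

A path from $i$ involves finitely many words and finitely many nonzero entries. For most $t$, it is therefore represented by a path in $N_t(i_t)$. Hence $C\subseteq S$, and likewise $C'\subseteq S'$. By (3.4), both $\pi$ and $\pi^{-1}$ preserve adjacency, so $\pi(C)=C'$.

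Applying (3.4) to words of the form $w_1^Tw_2$ shows that $we_j\mapsto we_{\pi(j)}$ preserves inner products. This map extends to the required isometry. Finally, components are countable, so $R$ meets uncountably many of them. □

**PROPOSITION 3.4** *Let $z\in H_0\cap Y^\perp$, and let $\Sigma\subset H$ be finite. There is $z'\in H_0\cap Y$ such that, for every word $w$,*
$$\langle wz',z'\rangle=\langle wz,z\rangle\quad\text{and}\quad wz'\perp\Sigma.$$

*Proof.* We may assume that $\|z\|=1$. Then $\lim n_t=\infty$, for otherwise the $e_i$ would span $H$. Put $V=[W_t^0]\subseteq Y$.

Let $P$ be a $t$-polynomial for some $t$, and hence for all larger $t$. Put $\mu_k=\lim\lambda_k(P_t)$, where $P_t$ is its value in the $t$-th instance. By (C2) and the inequality $\lambda_k(P_t|W^0_t)\le\lambda_k(P_t)$, the leading eigenvectors of $P_t|W_t^0$ define orthonormal vectors $v_1,v_2,\dots\in V$ with $\langle Pv_j,v_k\rangle=\mu_k\delta_{jk}$. We claim that
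$$\mu_k\ge\langle Pz,z\rangle\quad\text{for all }k.\tag{3.5}$$

Suppose that this holds for all indices below $k$. The vectors $v_j$ and $Pv_j$ lie in $Y$, so they are orthogonal to $z$. Hence $v_1,\dots,v_{k-1},z$ are orthonormal, and the quadratic form of $P$ is diagonal in these vectors, with diagonal entries at least $\langle Pz,z\rangle$. Apply the Courant–Fischer formula to the span of their representatives and pass to the limit. This gives (3.5) for $k$.

Enumerate the words as $w_1,w_2,\dots$, with $w_1$ the identity, and fix integers $q,k\ge1$. Let $\mathcal X_k$ be the convex set of positive semidefinite operators $X$ of finite rank with range in $V$, $\operatorname{tr}X=1$ and $\|X\|\le1/k$. We claim that
$$\big(\langle w_az,z\rangle\big)_{a\le q}\in\operatorname{cl}\big\{\big(\operatorname{tr}(w_aX)\big)_{a\le q}:X\in\mathcal X_k\big\}.\tag{3.6}$$

The set on the right is nonempty, compact and convex. If (3.6) failed, there would be a strictly separating functional with rational coefficients, and hence one with integer coefficients $c_a$. For $P=\sum_ac_a(w_a+w_a^T)$ we would then have $\langle Pz,z\rangle>\operatorname{tr}(PX)$ for all $X\in\mathcal X_k$. The choice $X=k^{-1}\sum_{j\le k}v_jv_j^T$ contradicts (3.5).

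Next let $v$ be a centered Gaussian vector with covariance $X\in\mathcal X_k$. For every word $w$ and every $\sigma\in\Sigma$,
$$E\langle wv,v\rangle=\operatorname{tr}(wX),\qquad\operatorname{Var}\langle wv,v\rangle\le2\|X\|\operatorname{tr}X\le\frac2k,$$
$$E\langle wv,\sigma\rangle^2\le\frac{\|\sigma\|^2}{k},\qquad E\sum_{i\in I}(wv)(i)^4=3\sum_{i\in I}\langle wXw^Te_i,e_i\rangle^2\le\frac3k.$$
Take $k$ large and choose $X$ by (3.6). Markov's inequality then gives $v^q\in V$ for which the quantities
$$|\langle w_av^q,v^q\rangle-\langle w_az,z\rangle|,\qquad\sup_i|(w_av^q)(i)|,\qquad|\langle w_av^q,\sigma\rangle|\tag{3.7}$$
are all less than $1/q$, for $a\le q$ and $\sigma\in\Sigma$.

Fix representatives of these vectors, with $v_t^q\in W_t^0$. Let $T_q$ be the set of $t\ge q$ for which the quantities (3.7), computed in the $t$-th instance, are less than $1/q$. By (3.2), $T_q$ belongs to the ultrafilter. Let $q(t)$ be the largest $q$ with $t\in T_q$, and put $z'_t=v_t^{q(t)}$. If there is no such $q$, put $z'_t=0$.

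This sequence is bounded because $w_1$ is the identity, and $\lim q(t)=\infty$. Hence, for $z'=[z'_t]\in V$, all the quantities (3.7) vanish for every $a$. □

*Proof of Theorem 3.1.* Let $x=[x_t]$, and let $y$ be its projection onto $Y$. By Proposition 3.2,
$$x=y+\sum_ku_k+z,$$
where $z\in H_0\cap Y^\perp$ and $u_k\in H_{C_k}$, for at most countably many distinct components $C_k$ with $H_{C_k}\perp Y$. Let $\Sigma\subset Y$ consist of $y$ and the data vectors.

All but countably many of the spaces $H_C$ are orthogonal to $\Sigma$. By Proposition 3.3, we can therefore choose distinct copies $C'_k$ of the $C_k$ with $H_{C'_k}\subseteq Y$ and $H_{C'_k}\perp\Sigma$.

Take $z'$ from Proposition 3.4. Let $Z$ and $Z'$ be the closed spans of the vectors $wz$ and $wz'$, respectively. Then $Z\subseteq H_0\cap Y^\perp$ and $Z'\subseteq H_0\cap Y$. The map $wz\mapsto wz'$ extends to an isometry of $Z$ onto $Z'$ that commutes with the letters.

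The spaces $Z$, $Z'$, $H_{C_k}$ and $H_{C'_k}$ are invariant, pairwise orthogonal, and orthogonal to $\Sigma$. Let $U$ exchange $Z$ with $Z'$, and each $H_{C_k}$ with $H_{C'_k}$, by the isometries above and their inverses. Let $U$ be the identity on the orthogonal complement of all these spaces. Then $U$ is a symmetry, and
$$Ux=y+\sum_kUu_k+z'\in Y\subseteq[W_t].$$
Since $\|Ux\|\le1$, this vector has representatives $x'_t\in W_t$ of norm at most one. By Proposition 3.1, $\lim|F_k(x'_t)-F_k(x_t)|=0$ for $k=1,\dots,p$. Thus (3.1) holds for most $t$, contrary to the choice of $x_t$. □

## 4. Almost Approximate Solutions and Nonlinear Lagrangians

In this section we compute cores and apply them to (P) and to its Lagrangians.

The algorithms work with real numbers. Arithmetic operations, square roots, comparisons, random signs, standard normal samples, and evaluations of the functions $h$ and $\kappa_i$ have unit cost. A data matrix is accessed only through products of $A$ or $A^T$ with a vector.

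Call an algorithm *fast* if, for $n\ge2$, it uses $O(\log^2n)$ such products and $O(n\log^2n)$ other operations, and fails with probability $O(1/n)$. The constants may depend on the expressions, on $\omega$, and on fixed parameters such as $t$ and $\epsilon$, but not on the instance. A run that exceeds its budget is stopped and counted as a failure. If the matrices have $N$ nonzero entries, a fast algorithm takes $O((N+n)\log^2n)$ operations in all.

**PROPOSITION 4.1** *Fix $t$ and a $t$-polynomial $P$, and let $n\ge t$. A fast algorithm with $O(\log n)$ products finds a subspace $V$ of dimension $t$ such that $\lambda_k(P|V)\ge\lambda_k(P)-1/t$ for all $k\le t$.*

*Proof.* Let $M\ge1$ bound $\|P\|$ over all instances. The matrix $S=P+2M\,\mathrm{Id}$ has eigenvalues $s_1\ge\dots\ge s_n$ in $[M,3M]$. Put $\delta=1/(2t)$, and choose $q=O(\log n)$ so that
$$\eta:=n^4\big(1-\delta/(3M)\big)^{2q}\le\delta/(3M).$$
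Let $V$ be the range of $S^qG$, where $G$ is a standard Gaussian $n\times t$ matrix.

Write $G$ in an ordered eigenbasis of $S$. With probability $1-O(1/n)$, we have $\|G\|\le n$, and each leading $k\times k$ block has smallest singular value at least $1/n$. The first bound follows from Markov's inequality. The second holds because the distance from a column of such a block to the span of the other columns is the absolute value of a standard normal variable.

Let $\alpha\in R^t$ be a unit vector supported on the first $k$ coordinates, and put $v=S^qG\alpha$. Then $\|v\|\ge s_k^q/n$. The part of $v$ belonging to eigenvalues below $s_k-\delta$ has norm at most $n(s_k-\delta)^q$. Hence
$$\langle Sv,v\rangle\ge(s_k-\delta)(1-\eta)\|v\|^2\ge(s_k-2\delta)\|v\|^2.$$
This holds on a $k$-dimensional subspace of $V$, so the Courant–Fischer formula gives the result. □

**PROPOSITION 4.2** *Fix a word $w$ and $\delta\in(0,1]$. A fast algorithm produces:*

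*(i) a table from which any entry $w(i,j)$ can be estimated to within $\delta$ in $O(\log n)$ operations;*

*(ii) for each row $i$, a list of at most $3/\delta^2$ columns that contains all $j$ with $|w(i,j)|\ge\delta$.*

*Proof.* Every row of $w$ has norm at most one.

(i) Store $\gamma$ and $w\gamma$ for $K$ independent vectors $\gamma$ of random signs. Estimate $w(i,j)$ by the average of $(w\gamma)(i)\gamma(j)$. The error is a weighted sum of independent random signs whose squared weights add up to at most $1/K$. By Hoeffding's inequality, it exceeds $\delta$ in absolute value with probability at most $2e^{-K\delta^2/2}$. Thus $K=O(\log n)$ suffices for all $n^2$ entries.

(ii) Bisect $\{1,\dots,n\}$ repeatedly. This gives $O(\log n)$ nested partitions, the last of them into singletons.

For one such partition, draw a vector $\gamma$ of random signs and independent signs $s_J,s'_J$ for each cell $J$. Put $u(j)=s_J\gamma(j)$ and $u'(j)=s'_J\gamma(j)$ for $j\in J$. Compute $wu$ and $wu'$, and set
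$$\chi_{iJ}=s_Js'_J\,(wu)(i)\,(wu')(i).$$
Given $\gamma$, the mean of $\chi_{iJ}$ is $(\sum_{j\in J}w(i,j)\gamma(j))^2$. Therefore
$$E\chi_{iJ}=m_{iJ}:=\sum_{j\in J}w(i,j)^2,\qquad E\chi_{iJ}^2\le E\,(wu)(i)^4\le3.$$
By Chebyshev's inequality, an average of $\lceil108/\delta^4\rceil$ independent samples is within $\delta^2/3$ of $m_{iJ}$ with probability at least $3/4$. The medians of $O(\log n)$ such averages have this accuracy for all rows and all cells of all partitions, with probability $1-O(1/n)$. This takes $O(\log^2n)$ products, and each median can be evaluated in $O(\log n)$ operations.

For each row, descend through the partitions. Examine only the children of retained cells, and retain a cell if its estimate is at least $2\delta^2/3$. Every cell containing an entry of size at least $\delta$ is retained. Every retained cell has $m_{iJ}\ge\delta^2/3$, so at most $3/\delta^2$ cells are retained in each partition. The descent costs $O(\log^2n)$ operations per row. □

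**PROPOSITION 4.3** *For fixed $t$, a fast algorithm computes an orthonormal basis of a $t$-core whose dimension is bounded independently of the instance.*

*Proof.* If $n<t$, return $R^n$, which is always a $t$-core. Otherwise proceed as follows.

*Step 1.* Apply Proposition 4.1 to every $t$-polynomial. Apply Proposition 4.2, with $\delta=1/(4t)$, to every $t$-word.

*Step 2.* For each $i$, let $S(i)$ consist of the indices reached from $i$ in at most $t$ steps along the lists. Order $S(i)$ with $i$ first. The *record* of $i$ is the array of estimates of $w(j,k)$, for all $t$-words $w$ and all $j,k\in S(i)$ in this order, rounded to the nearest multiple of $1/(2t)$.

*Step 3.* For each record, select $t$ indices having that record, or all of them if there are fewer. Let $W^0$ be spanned by the selected $e_i$, the data vectors, and the subspaces from Step 1.

*Step 4.* For $l=0,\dots,t-1$, let $W^{l+1}$ be the smallest subspace that contains $W^l$ and satisfies (C4).

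The sets $S(i)$ contain $N_t(i)$ and have bounded size, so the number of possible records is bounded. Each recorded number is within $1/(2t)$ of the true entry. Indices with equal records are therefore $t$-similar, which gives (C3). Properties (C1), (C2) and (C4) hold by construction.

The squared norms of the projections of the $e_i$ onto $W^l$ add up to $\dim W^l$. So each pass of Step 4 adds at most $t^2\dim W^l$ coordinate vectors, and all dimensions stay bounded. With Gram–Schmidt orthogonalization, Steps 3 and 4 take $O(1)$ products and $O(n)$ other operations. Step 2 takes $O(n\log n)$ operations. □

**THEOREM 4.1** *Fix $\epsilon>0$ and scalar expressions $F=(F_1,\dots,F_p)$ with one free variable. There is a fast algorithm that, given an instance, returns a set $\mathcal L\subset B$ of bounded size and estimates $\hat F(x')$ for $x'\in\mathcal L$, such that:*

*(i) for every $x\in B$ there is $x'\in\mathcal L$ with $\|F(x')-F(x)\|_\infty\le\epsilon$;*

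*(ii) $\|\hat F(x')-F(x')\|_\infty\le\epsilon$ for every $x'\in\mathcal L$.*

*Proof.* Take $t$ from Theorem 3.1 for the accuracy $\epsilon/2$, and compute a $t$-core $W$ by Proposition 4.3. By Proposition 2.1, there is $\rho>0$, independent of the instance, such that each $F_k$ varies by at most $\epsilon/2$ over distances at most $\rho$. Let $\mathcal L$ be a $\rho$-net of $B\cap W$ of bounded size. Then (i) holds.

For (ii), we show by induction that a fast algorithm evaluates any given expression, at given points of $B$, to any fixed accuracy. For rules (i)–(iv), evaluate the subexpressions to a sufficiently small fixed error and use Proposition 2.1.

For $\min_{y\in B}s$, regard the given values of the other free variables as additional data vectors. The first paragraph yields a set of bounded size on which the minimum of $s$ is as close as desired to its minimum on $B$. Evaluate $s$ on this set by the induction hypothesis and take the least value. Maxima are treated in the same way.

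Altogether, Proposition 4.3 is invoked a bounded number of times, each time with fresh random choices. The algorithm is therefore fast. □

**THEOREM 4.2** *Fix $\epsilon>0$ and the expressions $f,g$ of a factorable program (P). There are fast algorithms that, given an instance:*

*(i) compute a piecewise linear function $\hat\phi$ with $|\hat\phi(\theta)-\phi(\theta)|\le\epsilon$ for all $\theta\in R$;*

*(ii) find an almost $\epsilon$-solution, provided that $X_0\ne\emptyset$;*

*(iii) find an almost regular $\epsilon$-solution with one additional evaluation of $\nabla f$, provided that $X_0\ne\emptyset$ and that, for a fixed $K>0$, $\nabla f$ exists, has norm at most $K$ and is $K$-Lipschitz on $B$.*

*Proof.* For (i) and (ii), apply Theorem 4.1 to $(f,g)$ with accuracy $\epsilon/3$.

(i) The function $\hat\phi(\theta)=\min_{x'\in\mathcal L}\max\{\hat f(x')-\theta,\hat g(x')\}$ lies between $\phi(\theta)-\epsilon/3$ and $\phi(\theta)+2\epsilon/3$.

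(ii) Among the points of $\mathcal L$ with $\hat g\le2\epsilon/3$, choose $x^*$ with the least value of $\hat f$. Theorem 4.1, applied to an optimal solution of (P), shows that some such point has $\hat f\le M_P+2\epsilon/3$. Hence $g(x^*)\le\epsilon$ and $f(x^*)\le M_P+\epsilon$.

(iii) Choose $\tau\in(0,1/K]$ so that $g$ varies by at most $\epsilon/2$ over distances at most $\tau K$. Put $\delta=\min\{\epsilon/2,\ \epsilon^2/K,\ \tau\epsilon^2/32\}$, and compute an almost $\delta$-solution $\bar x$. Let $x^*$ be the projection of $\bar x-\tau\nabla f(\bar x)$ onto $B$, and put $\rho=\|x^*-\bar x\|/\tau\le K$. Then $g(x^*)\le\epsilon$, and the descent inequality gives
$$f(x^*)\le f(\bar x)-\tau\rho^2/2\le M_P+\delta-\tau\rho^2/2.$$

It remains to prove (2.1). If $\rho\ge\epsilon/4$, then $f(x^*)\le M_P$, and (2.1) follows. Otherwise, let $x\in X_0$ and $s=\|x-x^*\|$. The projection inequality and the bound $\|\nabla f(x^*)-\nabla f(\bar x)\|\le\rho$ give $\langle\nabla f(x^*),x-x^*\rangle\ge-2\rho s$. Thus
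$$f(x)\ge f(x^*)-\epsilon s/2-Ks^2/2,$$
which proves (2.1) when $s\le\epsilon/K$. When $s>\epsilon/K$, we have $f(x^*)\le f(x)+\delta\le f(x)+\epsilon s$. □

**REMARK 4.1** 1. One may take $W=R^n$ when $n$ is below a fixed bound. Hence the failure probability in Theorems 4.1 and 4.2 can be made smaller than any prescribed constant, for all $n$.

2. If $O(n^2\log n)$ other operations are allowed, then $O(\log n)$ products suffice. Indeed, the lists in Step 2 can then be found by estimating all entries with Proposition 4.2(i) and keeping the estimates of size at least $3/(4t)$. This number of products is optimal in order: $\Omega(\log n)$ are needed to find a maximizer of $\langle Ax,x\rangle$ on $B$ to a small fixed accuracy [20].

We turn to the Lagrangian from which approximate KKT conditions are derived in [14]. With $f>0$ and equal penalty parameters $d>0$, it is
$$L^r(x,d)=\Big[f(x)^r+d^r\sum_{j=1}^ng_j^+(x)^r\Big]^{1/r}.$$

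**THEOREM 4.3** *(i) Fix $r>2$, $d>0$, $\epsilon>0$, a scalar expression $f$ and a vector expression $u$, both in the variable $x$. Consider instances with $f>0$ on $B$, and constraints $g_j(x)=u(x)(j)-\beta_j$, where the numbers $\beta_j\ge0$ are part of the input. A fast algorithm computes an $\epsilon$-minimizer of $L^r(\cdot,d)$ on $B$, and the minimum value to within $\epsilon$.*

*(ii) Consider the special case $f(x)=2-\langle Qx,x\rangle$, $g_j(x)=(Ax-b)(j)$, with rational data, $\|Q\|,\|A\|,\|b\|\le1$ and $0\in X_0$. There are absolute constants $\epsilon_0,d_0>0$ for which each of the following tasks is NP-hard:*

*(a) computing $\min_BL^r(\cdot,d)$ to within $\epsilon_0$, for any fixed $r\in[1,2]$ and $d\ge d_0$;*

*(b) finding $x\in X_0$ with $f(x)\le M_P+\epsilon_0$;*

*(c) finding an almost $(\epsilon_0/\sqrt n)$-solution.*

*Proof.* (i) Let $M>0$ bound $\|u\|$ over all instances. We may assume that $\beta_j\le M$. Let $\bar s$ be the projection of $s$ onto $[-M,M]$, and put
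$$\kappa_j(s)=M^{2-r}\,\bar s^{-2}\big((\bar s-\beta_j)^+\big)^r,\qquad\kappa_j(0)=0.$$
Then $0\le\kappa_j(s)\le(|\bar s|/M)^{r-2}$. Since $r>2$, this formula is jointly continuous in $(\bar s,\beta_j)$ on $[-M,M]\times[0,M]$. The $\kappa_j$ therefore have a common modulus of continuity, and we may add them as a new multiplier.

We have $\sum_j(g_j^+)^r=M^{r-2}\langle u,\kappa[u]u\rangle$. Thus $L^r(\cdot,d)$ is an expression. Apply Theorem 4.1 with accuracy $\epsilon/3$, and return the point with the least estimate.

(ii) By [3], there is $\gamma>0$ for which the following is NP-hard: given a 3-regular graph with $k$ vertices and maximum cut size $c$, estimate $c/k$ to within $\gamma$. Taking disjoint copies, we may assume that $k$ is a square. Let $\Lambda$ be the Laplacian of the graph, so that $\|\Lambda\|\le6$.

Put $n=2k$, write $x=(y,y')$ with $y,y'\in R^k$, and set
$$\langle Qx,x\rangle=\tfrac16\langle\Lambda y,y\rangle,\qquad Ax=\tfrac12(y,-y),\qquad b=\tfrac1{2\sqrt k}(1,\dots,1).$$
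The constraints say that $y$ lies in the cube $[-k^{-1/2},k^{-1/2}]^k$, which is contained in the unit ball. A convex function attains its maximum on the cube at a vertex, so $M_P=2-2c/(3k)$. With $\epsilon_0=\gamma/6$, it is therefore NP-hard to estimate $M_P$ to within $4\epsilon_0$.

The distance from $y$ to the cube is $2\|(Ax-b)^+\|$, and $f$ is 2-Lipschitz in $y$ on the ball. Hence
$$f(x)\ge M_P-4\|(Ax-b)^+\|,\quad\forall x\in B.\tag{4.1}$$

For (a), note that $\min_BL^r\le M_P\le2$. At a minimizer, since $r\le2$,
$$\|(Ax-b)^+\|\le\|(Ax-b)^+\|_r\le2/d.$$
By (4.1) and $L^r\ge f$, we get $\min_BL^r\ge M_P-8/d$. It suffices to take $d_0=8/\epsilon_0$.

In (b), $f(x)$ is within $\epsilon_0$ of $M_P$. In (c), $\|(Ax-b)^+\|\le\epsilon_0$, so $f(x)$ is within $4\epsilon_0$ of $M_P$ by (4.1). □

**REMARK 4.2** 1. Part (ii)(b) shows that Theorem 4.2 depends on allowing each constraint to be violated by $\epsilon$. Part (ii)(c) shows that a running time polynomial in both $n$ and $1/\epsilon$ cannot be expected.

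2. We have $(s^+)^2=\kappa(s)s^2$, where $\kappa$ is the indicator function of $(0,\infty)$. Part (ii)(a) therefore shows that admitting this one discontinuous multiplier makes the task of Theorem 4.1 NP-hard.

## 5. Conclusions

For factorable programs of fixed size with normalized data on the Euclidean ball, almost $\epsilon$-solutions and a uniform approximation of $\phi$ can be computed in randomized nearly linear time, for each fixed $\epsilon$. This includes programs with $n$ nonconvex constraints and a fixed number of nested optimization levels. For the constraints of Theorem 4.3, the power Lagrangians can be minimized at the same cost when $r>2$, and their minimization is NP-hard when $1\le r\le2$.

The construction of a $t$-core is explicit, but Theorem 3.1 does not say how large $t$ must be. We have thus proved that an algorithm exists for each formula and each accuracy, without a rule for choosing its parameter and without any claim of practical efficiency. An explicit bound on $t$ remains open.
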